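\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Anisotropic Gaussian Smoothing Generates Every Equivariant Flow\\ and Minimizes Almost Every Periodic Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
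\maketitle

\begin{abstract}
This article determines which dynamics anisotropic Gaussian smoothing gradient descent (AGS-GD) can produce when its learning rate is constant and only its smoothing matrices are chosen. In dimension $d\geq2$, on compact families of periodic objectives whose primitive Fourier coefficients do not vanish, AGS-GD can follow the flow of an objective-dependent vector field if and only if the field commutes with translations and with point reflection. Gradient ascent and a regularized Newton flow are examples. As a consequence, one sequence of smoothing matrices, depending only on $d$, makes AGS-GD converge to a global minimizer of almost every H\"older continuous periodic function, from every initial point and for every learning rate. The smoothing is never removed: all eigenvalues of the matrices tend to infinity. We also find how much anisotropy this takes. Condition numbers that grow arbitrarily slowly suffice, whereas matrices with bounded condition numbers, and diagonal matrices, can be trapped even when they are chosen with full knowledge of the objective. The convergence theorem extends, almost surely, to stochastic gradients and to two-point Monte Carlo estimates under any Robbins--Monro learning rates. The results are qualitative and give no convergence rate.
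\end{abstract}

\section{Introduction}

Gaussian smoothing is used in optimization in the hope that a method which sees averaged gradients will pass over poor local minima. Starnes, Zhang, Reshniak and Webster~\cite{ags} allow the covariance of the Gaussian, including its eigenvectors, to change at every iteration. For non-convex functions their theorems concern stationarity, and each change of covariance enters their bounds as an error. We regard the changes as a control and ask: \emph{which dynamics can the smoothing matrices alone generate, and is global minimization among them?}

The underlying problem is
\begin{equation*}
    \min_{x\in\R^d}f(x).
\end{equation*}
With the normalization of~\cite{ags}, the smoothing of $f$ by a symmetric invertible matrix $\Sigma$ and its gradient are
\begin{equation}
\label{eqn:smoothing}
    f_\Sigma(x)=\E\big[f(x+\Sigma u)\big],\qquad
    \nabla f_\Sigma(x)=2\Sigma^{-1}\E\big[u\,f(x+\Sigma u)\big],\qquad
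    u\sim N(0,\tfrac12I_d).
\end{equation}
These depend only on $\Sigma^2$, so we take all smoothing matrices to be positive definite. AGS-GD is the iteration
\begin{equation}
\label{eqn:agsgd}
    x_t=x_{t-1}-\lambda\nabla f_{\Sigma_t}(x_{t-1}),
\end{equation}
and we call $(\Sigma_t)$ its schedule. The iteration contains no noise, stores nothing but $x_t$, and never compares two function values. Moreover, a smoothing matrix can damp a Fourier mode of $f$ but cannot change its sign.

For periodic objectives we show that, in spite of this, the only restrictions on~\eqref{eqn:agsgd} are two evident symmetries (Theorem~\ref{thm:simulation}). The mechanism is as follows. A very eccentric Gaussian isolates one high-frequency mode of $f$. Descent on that mode holds the iterate in a narrow trough, so any other available motion is projected onto the trough. Projecting successively onto troughs of different orientations can reverse a motion. Once motions can be reversed, their commutators generate everything else. From this we obtain a single schedule that finds global minimizers (Theorem~\ref{thm:global}), and we show that unbounded anisotropy is necessary for it (Theorem~\ref{thm:traps}).

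We use the following notation. Periodic means $2\pi$-periodic in each coordinate, and $\hat f(k)$, $k\in\Z^d$, is the coefficient of $e^{\ii k\cdot x}$ in the Fourier series of $f$. A vector $k\in\Z^d$ is primitive if its entries have greatest common divisor $1$. We put $\check f(x)=f(-x)$ and call $c$ a center of $f$ if $f(c+\cdot)$ is even. Euclidean and operator norms are written $\|\cdot\|$, the canonical basis is $e_1,\dots,e_d$, and $\cond(\Sigma)=\|\Sigma\|\|\Sigma^{-1}\|$.

\subsection{Related Works}

The closest work is~\cite{ags}, which extends the fixed smoothing of~\cite{NS} and the isotropic schedules of~\cite{gsgd}. An adaptive anisotropic kernel is also used in~\cite{das}, to reduce the error of gradient estimates. For general non-convex functions, the guarantees in~\cite{ags,NS,gsgd} and in the single loop homotopy method of~\cite{iwakiri} are for stationary points.

The global guarantees for smoothing that we know of restrict the landscape or change the objective. Graduated optimization~\cite{hazan} assumes that the minimizers at consecutive scales are close and lie in regions of strong convexity. Directional smoothing is analyzed in~\cite{tran} for a convex function plus an oscillatory perturbation. In~\cite{xu}, a large power or exponential of the objective is smoothed. In~\cite{yi}, a Gibbs density is smoothed, under a concentration assumption and local strong convexity. A different route is annealing, which gives convergence in probability by means of injected noise~\cite{GM} or observation noise~\cite{zosde}, with a noise level that must exceed a threshold depending on the objective. Theorem~\ref{thm:global} needs no noise, transformation, tuning to $f$, local convexity, or uniqueness of the minimizer. On the other hand, it is about periodic functions, and it has no counterpart of the rates in~\cite{hazan,tran,xu,yi}.

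Our proofs borrow from geometric control. Enlarging a set of vector fields by cones, limits and brackets is the saturation technique of Jurdjevic and Kupka~\cite{JK}. Agrachev, Baryshnikov and Sarychev~\cite{ABS} use brackets to steer a continuum of systems with one control, and Agrachev and Sarychev~\cite{AS} use them to approximate diffeomorphisms of the torus. Those two results concern control-linear systems, where each field is available with both signs. Here the opposite signs have to be produced, which is the purpose of Lemma~\ref{lem:pinning}. That lemma has two physical precedents. A driven particle in a planar periodic potential can move against an applied force~\cite{ERH,SER}, and a stack of polarizing filters turns a vector by successive projections. We are not aware of earlier controllability results for the covariance of a smoothing kernel.

\section{Background and preliminary results}
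\label{sec:background}

This section sets up the control problem and states the lemmas behind our theorems. Throughout it $d\geq2$, and the proofs are in Appendix~\ref{app:background}.

Let $\cG_d$ be the set of H\"older continuous periodic functions $f:\R^d\to\R$ that have no center and satisfy, for some $c,p>0$ depending on $f$,
\begin{equation}
\label{eqn:spectrum}
    |\hat f(k)|\geq c\,e^{-\|k\|^p}\qquad\text{for every primitive }k.
\end{equation}
We define $\cG_1$ in the same way. The following lemma gives the meaning of ``almost every'' in this article.

\begin{lem}
\label{lem:typical}
Let $f_0$ be any H\"older continuous periodic function and let $\delta>0$. Let $\zeta_k$, $k\neq0$, be uniform on the complex unit disc and independent except that $\zeta_{-k}=\overline{\zeta_k}$. Then almost surely
\begin{equation*}
    f=f_0+\delta\sum_{k\neq0}e^{-\|k\|}\zeta_ke^{\ii k\cdot x}\in\cG_d.
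\end{equation*}
\end{lem}

Since $\lambda\nabla f_\Sigma=\nabla(\lambda f)_\Sigma$, we set $\lambda=1$ for now. Define real functions $c_k$ and $s_k$ by $c_k(f,x)+\ii s_k(f,x)=\hat f(k)e^{\ii k\cdot x}$. For continuous periodic $f$,
\begin{equation}
\label{eqn:fourier}
    \nabla s_k=kc_k,\qquad \nabla c_k=-ks_k,\qquad
    -\nabla f_\Sigma=\sum_{k\in\Z^d}e^{-\|\Sigma k\|^2/4}\,ks_k.
\end{equation}

A schedule has to serve many objectives at once. We call a nonempty family $\cK$ of continuous periodic functions of mean zero \emph{admissible} if it is compact in the uniform norm, is closed under translations and under $f\mapsto\check f$, and satisfies $\hat f(k)\neq0$ for all $f\in\cK$ and all primitive $k$. One example is
\begin{equation}
\label{eqn:example}
    \big\{f:\ \hat f(0)=0,\ \ e^{-2\|k\|}\leq|\hat f(k)|\leq e^{-\|k\|}\text{ for }k\neq0\big\}.
\end{equation}
Fix an admissible $\cK$ and a number $M\geq1$, and write $\|\cdot\|_\infty$ for the supremum over $\cK\times\R^d$.

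A \emph{field} is a continuous map $X:\cK\times\R^d\to\R^d$ that is periodic in $x$ and Lipschitz in $x$ uniformly in $f$. Its flow $e^{\tau X}(f,x)$ is the solution at time $\tau$ of $\dot y=X(f,y)$, $y(0)=x$. A \emph{move} is a continuous map $G:\cK\times\R^d\to\R^d$ such that $G(f,x)-x$ is periodic in $x$. Moves are composed in $x$ with $f$ held fixed. Flows are moves, and so is the step $G_\Sigma(f,x)=x-\nabla f_\Sigma(x)$.

A \emph{word} is a nonempty finite list $\Sigma_1,\dots,\Sigma_N\succeq MI_d$, and its iterates are the moves $W_j=G_{\Sigma_j}\circ\dots\circ G_{\Sigma_1}$. We need to control all the iterates, not only the last. The \emph{excursion} $\rho(G)\in[0,\infty]$ of a move $G$ is the infimum of the numbers $r$ for which, given any $\epsilon>0$, some word satisfies
\begin{equation*}
    \|W_N-G\|_\infty\leq\epsilon\qquad\text{and}\qquad\max_{j\leq N}\|W_j-\id\|_\infty\leq r.
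\end{equation*}
Let $\cV$ be the set of fields $X$ such that $\rho(e^{\tau X})\leq\tau\|X\|_\infty$ for all $\tau>0$.

\begin{lem}
\label{lem:cone}
Let $X$ be a field.
\begin{enumerate}[(a)]
    \item If there are moves $G_n$ and positive numbers $h_n\to0$ such that $\rho(G_n)\to0$ and $\|G_n-\id-h_nX\|_\infty=o(h_n)$, then $X\in\cV$.
    \item $\cV$ is a convex cone. If $X$ is a uniform limit of elements of $\cV$, then $X\in\cV$.
    \item $ks_k\in\cV$ for every primitive $k$.
\end{enumerate}
\end{lem}

Parts (a) and (b) are standard closure properties in the spirit of~\cite{JK}. Part (c) is where anisotropy enters: smoothing heavily along $k^\perp$ erases every frequency that is not a multiple of $k$. The next lemma is the main step.

\begin{lem}
\label{lem:pinning}
Let $X\in\cV$.
\begin{enumerate}[(a)]
    \item $(I_d-uu^T)X\in\cV$ for every unit vector $u$.
    \item $AX\in\cV$ for every $A\in\R^{d\times d}$. In particular, $\cV$ is a vector space.
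\end{enumerate}
\end{lem}

Each projection in (a) is positive semi-definite, but products of projections need not be. In the plane, projecting $e_1$ onto the lines at angles $\pi/3$, $2\pi/3$ and $\pi$ in turn gives $-e_1/8$.

By a \emph{polynomial} we mean a real polynomial in finitely many of the $c_k$ and $s_k$, $k\neq0$, regarded as a function on $\cK\times\R^d$. It is \emph{odd} if it is a linear combination of monomials of odd total degree in the $s_k$.

\begin{lem}
\label{lem:polynomials}
Every field whose components are odd polynomials belongs to $\cV$.
\end{lem}

The last two lemmas serve to build a flow that minimizes. The first handles ties between minimizers. It is an instance of the classical selection argument of~\cite{KRN}, and we include a direct proof.

\begin{lem}
\label{lem:selection}
There are continuous maps $y_n$ from the space of continuous periodic functions to $[0,2\pi]^d$ such that, for every $g$, the sequence $y_n(g)$ converges to a global minimizer of $g$.
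\end{lem}

The second lets us treat every initial point. A flow on the circle with a stable equilibrium always has a further equilibrium, so we use a semi-stable one.

\begin{lem}
\label{lem:circle}
Let $\beta\in\{-1,1\}$ and let $\phi$ be the time-one map of $\dot y=\beta(1-\cos y)$ on $\R$. If $|u_{n+1}-\phi(u_n)|=O(2^{-n})$, then $u_n$ converges to an element of $2\pi\Z$.
\end{lem}

\section{Anisotropic Gaussian smoothing gradient descent}

\begin{algorithm}[tb]
    \caption{AGS-GD~\cite{ags} with a schedule fixed in advance}
    \label{alg:agsgd}
    \begin{algorithmic}[1]
        \Require schedule $(\Sigma_t)_{t\geq1}$, then objective $f$, initial point $x_0$, learning rate $\lambda>0$
        \For{$t=1,2,\dots$}
            \State $x_t=x_{t-1}-\lambda\nabla f_{\Sigma_t}(x_{t-1})$
        \EndFor
    \end{algorithmic}
\end{algorithm}

We now describe the flows that Algorithm~\ref{alg:agsgd} can follow. The proofs for this section are in Appendix~\ref{app:gd}. Call a field $X$ \emph{equivariant} if, for all $f\in\cK$ and $x\in\R^d$,
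\begin{equation}
\label{eqn:equivariant}
    X(f,x)=X\big(f(x+\cdot),0\big)\qquad\text{and}\qquad X(\check f,0)=-X(f,0).
\end{equation}

\begin{thm}
\label{thm:simulation}
Consider Algorithm~\ref{alg:agsgd} with $d\geq2$ and $\lambda=1$. For a field $X$ on an admissible family $\cK$, the following are equivalent.
\begin{enumerate}[(a)]
    \item $X$ is equivariant.
    \item For all $\tau,\epsilon>0$ and $M\geq1$, there are matrices $\Sigma_1,\dots,\Sigma_T\succeq MI_d$ and times $0=\tau_0\leq\dots\leq\tau_T=\tau$ with $\tau_t-\tau_{t-1}\leq\epsilon$ such that
    \begin{equation*}
        \|x_t-e^{\tau_tX}(f,x_0)\|\leq\epsilon\qquad\text{for all }f\in\cK,\ x_0\in\R^d,\ 0\leq t\leq T.
    \end{equation*}
\end{enumerate}
\end{thm}

On the family~\eqref{eqn:example}, the field $A\nabla f$ is equivariant for every matrix $A$. Thus AGS-GD can perform gradient ascent, and it can follow the unsmoothed gradient flow while using only arbitrarily heavy smoothing. The regularized Newton field $-(I_d+(\nabla^2f)^2)^{-1}\nabla^2f\,\nabla f$ is also equivariant. A nonzero constant field is not, so no schedule can produce a drift that is the same for all objectives.

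An equivariant field may depend on values of $f$ far from $x$. This leads to global convergence.

\begin{thm}
\label{thm:global}
Let $d\geq2$ and let $\kappa_t\geq1$ be any sequence tending to infinity. There is a schedule, depending only on $d$ and $(\kappa_t)$, with
\begin{equation*}
    \cond(\Sigma_t)\leq\kappa_t\qquad\text{and}\qquad\|\Sigma_t^{-1}\|\to0,
\end{equation*}
such that for every $f\in\cG_d$, every $x_0\in\R^d$ and every $\lambda>0$, the iterates of Algorithm~\ref{alg:agsgd} converge to a global minimizer of $f$.
\end{thm}

The whole sequence of iterates converges, and the limit is an exact minimizer of the unsmoothed function. In contrast with a homotopy method, the functions $f_{\Sigma_t}$ tend to a constant rather than to $f$.

Our next theorem shows that restricting the matrices, or dropping periodicity, destroys this conclusion. It holds for all schedules of the stated kind, so it also covers those computed from $f$ and from the iterates, for instance by covariance matrix adaptation.

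\begin{thm}
\label{thm:traps}
Consider Algorithm~\ref{alg:agsgd} with $d\geq1$.
\begin{enumerate}[(a)]
    \item For every $\kappa\geq1$ there are a smooth $f\in\cG_d$ and $\lambda_0>0$ with the following property. Suppose that $\|x_0\|\leq1/\kappa$ and $\lambda\leq\lambda_0$, and that either $\cond(\Sigma_t)\leq\kappa$ for all $t$ or $\Sigma_t$ is diagonal for all $t$. Then $f(x_t)\geq\min f+1$ for all $t$.
    \item There is a smooth, compactly supported $h$ with the following property. Let $f=\frac12\|x\|^2+h+g$, where $g$ is any $C^1$ function with $|g|\leq\frac14$ and $\|\nabla g\|\leq\frac14$ on $\R^d$. If $\|x_0\|\leq1$ and $\lambda\leq1$, then $f(x_t)\geq\min f+1$ for all $t$ and every schedule.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:global} and~\ref{thm:traps}(a) give an exact threshold. For $d\geq2$ and a non-decreasing sequence $\kappa_t\geq1$, there is a schedule with $\cond(\Sigma_t)\leq\kappa_t$ that is globally convergent on $\cG_d$, in the sense of Theorem~\ref{thm:global}, if and only if $\kappa_t$ is unbounded. In particular, no isotropic schedule has this property.

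Neither the absence of centers nor~\eqref{eqn:spectrum} can simply be deleted from the definition of $\cG_d$. A center is fixed by every step, whether or not it is a minimizer. As for~\eqref{eqn:spectrum}, take $f$ from part (a) with $d=\kappa=1$ and put $F(x)=\sum_if(x_i)$ on $\R^d$. Then $F$ is smooth, periodic and has no center. But $F_\Sigma(x)=\sum_if_{\|\Sigma e_i\|}(x_i)$, so every schedule is trapped when $x_0=0$ and $\lambda\leq\lambda_0$.

\section{Anisotropic Gaussian smoothing stochastic gradient descent}

We turn to the update
\begin{equation}
\label{eqn:sgd}
    x_t=x_{t-1}-\eta_tg_t,\qquad
    \E[g_t\mid\mathcal F_{t-1}]=\nabla f_{\Sigma_t}(x_{t-1}),\qquad
    \sup_t\E\big[\|g_t\|^2\big]<\infty,
\end{equation}
where $x_t$ and $g_t$ are adapted to a filtration $(\mathcal F_t)$. The learning rates now have to decay in order to average the noise. They may be prescribed arbitrarily within the usual conditions, so the matrices remain the only control. The proof is in Appendix~\ref{app:sgd}.

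\begin{thm}
\label{thm:sgd}
Let $d\geq2$ and let $\eta_t>0$ satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. There is a deterministic schedule with $\Sigma_t\succeq I_d$, depending only on $d$ and $(\eta_t)$, such that for every $f\in\cG_d$ and every $x_0$, any process satisfying~\eqref{eqn:sgd} converges almost surely to a global minimizer of $f$.
\end{thm}

This includes AGS-SGD from~\cite{ags}, in which $f$ is the average of finitely many functions and $g_t$ is the smoothed gradient of a uniformly sampled one. It suffices that these functions be bounded and measurable, since~\eqref{eqn:smoothing} and $\Sigma_t\succeq I_d$ then bound $g_t$. The noise plays no part in the search and may be degenerate.

\section{Numerical Methods}

In practice $\nabla f_\Sigma$ is estimated by Monte Carlo sampling. Suppose that we observe $F(x,\omega)$, where $\E[F(x,\omega)]=f(x)$ and $\sup_x\E[F(x,\omega)^2]=V<\infty$. At each iteration, draw independent $\omega_t$ and $u_t\sim N(0,\frac12I_d)$ and set
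\begin{equation}
\label{eqn:twopoint}
    g_t=\big(F(x_{t-1}+\Sigma_tu_t,\omega_t)-F(x_{t-1}-\Sigma_tu_t,\omega_t)\big)\Sigma_t^{-1}u_t.
\end{equation}
This estimate is unbiased by~\eqref{eqn:smoothing}, and $\E[\|g_t\|^2]\leq2dV$ when $\Sigma_t\succeq I_d$. Theorem~\ref{thm:sgd} therefore applies with two evaluations per iteration.

\begin{cor}
With the learning rates and schedule of Theorem~\ref{thm:sgd}, the zero-order method $x_t=x_{t-1}-\eta_tg_t$ with $g_t$ as in~\eqref{eqn:twopoint} converges almost surely to a global minimizer, for every $f\in\cG_d$ and every $x_0$.
\end{cor}

We report no experiments. Our schedules come from nested approximations whose lengths we have not bounded, and we do not propose them for computation.

\section{Conclusion}

On admissible families of periodic objectives in dimension at least two, the smoothing matrices of AGS-GD generate exactly the equivariant flows. One schedule therefore minimizes almost every periodic function from every initial point, which no diagonal schedule and no schedule of bounded condition number can do. This gives a precise sense in which anisotropy overcomes local minima that isotropic smoothing cannot. Quantitative versions remain open. In particular, we do not know how the attainable accuracy depends on a bound for the condition number, or which fields can be followed by short schedules.

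\clearpage
\appendix

\section{Proofs of Background Results}
\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
The perturbation is smooth, so $f$ is H\"older continuous. For $k\neq0$,
\begin{equation*}
    \mathbb P\big(|\hat f(k)|\leq e^{-\|k\|^2}\big)\leq\delta^{-2}e^{2\|k\|-2\|k\|^2},
\end{equation*}
which is summable. Almost surely, then, only finitely many of these events occur and no $\hat f(k)$ with $k\neq0$ vanishes. This gives~\eqref{eqn:spectrum} with $p=2$. If $c$ is a center, then every $\hat f(k)e^{\ii k\cdot c}$ is real, and hence $\hat f(e_1)\hat f(e_2)\overline{\hat f(e_1+e_2)}$ is real. That event has probability zero.
\end{proof}

We record some properties of the excursion. Directly from the definition,
\begin{equation}
\label{eqn:lsc}
    \rho(G)\leq\liminf_n\rho(G_n)\qquad\text{if }\|G_n-G\|_\infty\to0.
\end{equation}
By compactness, a move is uniformly continuous in $x$, uniformly in $f$. Hence an accurate word for $H$ followed by an accurate word for $G$ is an accurate word for $G\circ H$, and
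\begin{equation}
\label{eqn:composition}
    \rho(G\circ H)\leq\max\big\{\rho(H),\ \|H-\id\|_\infty+\rho(G)\big\}\leq\rho(G)+\rho(H).
\end{equation}
By induction,
\begin{equation}
\label{eqn:power}
    \rho(G^m)\leq\rho(G)+\max_{0\leq j<m}\|G^j-\id\|_\infty.
\end{equation}
Taking $G=e^{\tau Z/m}$ and letting $m\to\infty$, we get
\begin{equation}
\label{eqn:actual}
    \rho(e^{\tau Z})\leq\max_{0\leq s\leq\tau}\|e^{sZ}-\id\|_\infty\qquad\text{for }Z\in\cV.
\end{equation}
Finally, if the field $X$ is $\Lambda$-Lipschitz in $x$, then $e^{hX}$ is $e^{\Lambda h}$-Lipschitz, so every move $G$ satisfies
\begin{equation}
\label{eqn:telescoping}
    \|G^m-e^{mhX}\|_\infty\leq me^{\Lambda mh}\|G-e^{hX}\|_\infty.
\end{equation}
In the rest of this appendix, remainder terms in expansions of moves are measured in $\|\cdot\|_\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
(a) Fix $\tau>0$ and let $m_n=\lfloor\tau/h_n\rfloor$. Since $\|G_n-e^{h_nX}\|_\infty=o(h_n)$, \eqref{eqn:telescoping} gives $G_n^{m_n}\to e^{\tau X}$ uniformly. By~\eqref{eqn:power},
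\begin{equation*}
    \rho(G_n^{m_n})\leq\rho(G_n)+m_n\|G_n-\id\|_\infty\longrightarrow\tau\|X\|_\infty.
\end{equation*}
Now apply~\eqref{eqn:lsc}.

(b) Steps with $\Sigma=mI_d$ and $m\to\infty$ show that $0\in\cV$. Rescaling time shows that $\cV$ is closed under positive multiples. For $X,Y\in\cV$, the move $e^{hX}\circ e^{hY}=\id+h(X+Y)+O(h^2)$ has excursion $O(h)$, so $X+Y\in\cV$ by (a). If $X_n\in\cV$ converge uniformly to a $\Lambda$-Lipschitz field $X$, Gronwall's inequality gives $\|e^{\tau X_n}-e^{\tau X}\|_\infty\leq\tau e^{\Lambda\tau}\|X_n-X\|_\infty$. Then $X\in\cV$ by~\eqref{eqn:lsc}.

(c) Let $Q$ be the orthogonal projection onto $\R k$. Take $\Sigma^2=aQ+b(I_d-Q)$ with $b\geq a\geq M^2$, and put $q=e^{-a\|k\|^2/4}$. As $k$ is primitive, $\Z^d\cap\R k=\Z k$. The weight of a frequency $l$ in~\eqref{eqn:fourier} is at most $e^{-a\|l\|^2/4}$, and the Fourier coefficients are uniformly bounded on $\cK$. So as $b\to\infty$, $G_\Sigma$ converges uniformly to $\id+U_q$, where
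\begin{equation}
\label{eqn:Uq}
    U_q=2\sum_{j\geq1}q^{j^2}jk\,s_{jk}.
\end{equation}
Since $\rho(G_\Sigma)\leq\|G_\Sigma-\id\|_\infty$, \eqref{eqn:lsc} gives $\rho(\id+U_q)\leq\|U_q\|_\infty=O(q)$ as $q\to0$. Also $U_q=2qks_k+O(q^4)$, so (a) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pinning} (a)]
Write $P_v=I_d-vv^T$ for a unit vector $v$, and let $X$ be $\Lambda$-Lipschitz in $x$. Let $k$ be primitive and $v=k/\|k\|$. By admissibility, $\min_{f\in\cK}|\hat f(k)|>0$, so we can choose $\alpha>0$ with
\begin{equation*}
    \alpha\|k\|\min_{f\in\cK}|\hat f(k)|>\|X\|_\infty.
\end{equation*}
By Lemma~\ref{lem:cone}, $Z=X+\alpha ks_k\in\cV$.

Fix $f$ and $x$, and set $y(s)=e^{sZ}(f,x)$ and $\theta(s)=k\cdot y(s)+\arg\hat f(k)$. Then
\begin{equation*}
    \dot\theta=k\cdot X(f,y)+\alpha\|k\|^2|\hat f(k)|\sin\theta.
\end{equation*}
This is negative where $\sin\theta=-1$ and positive where $\sin\theta=1$. Thus $\theta$ never reaches the first level above $\theta(0)$ with sine $-1$, nor the first level below $\theta(0)$ with sine $1$. Hence $|v\cdot(y(s)-x)|\leq2\pi/\|k\|$ for all $s\geq0$. Since $P_v\dot y=P_vX(f,y)$,
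\begin{equation*}
    \Big\|y(s)-x-\int_0^sP_uX(f,y(r))\,dr\Big\|\leq\frac{2\pi}{\|k\|}+s\|P_v-P_u\|\|X\|_\infty.
\end{equation*}
Gronwall's inequality now gives
\begin{equation}
\label{eqn:pinned}
    \max_{0\leq s\leq\tau}\|e^{sZ}-e^{sP_uX}\|_\infty
    \leq e^{\Lambda\tau}\Big(\frac{2\pi}{\|k\|}+\tau\|P_v-P_u\|\|X\|_\infty\Big).
\end{equation}
The right side does not depend on $\alpha$.

Rational directions are dense in the unit sphere, which has no isolated points because $d\geq2$. So there are distinct primitive vectors $k$ with $v\to u$, and necessarily $\|k\|\to\infty$. Along this sequence, \eqref{eqn:pinned} tends to zero, and~\eqref{eqn:actual} gives $\rho(e^{\tau Z})\leq\tau\|P_uX\|_\infty+o(1)$. By~\eqref{eqn:lsc}, $P_uX\in\cV$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pinning} (b)]
The set $\mathcal M=\{A:A\cV\subseteq\cV\}$ is a convex cone, is closed under products, and contains every $P_u$. For a unit vector $v$, the product of the $P_u$ over an orthonormal basis of $v^\perp$ is $vv^T$, so $vv^T\in\mathcal M$. The sphere is connected, so any unit vectors $v$ and $w$ are joined by unit vectors $v=v_0,v_1,\dots,v_m=w$ with $v_j\cdot v_{j-1}>0$. Then
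\begin{equation*}
    (v_mv_m^T)\cdots(v_0v_0^T)=\Big(\prod_{j=1}^mv_j\cdot v_{j-1}\Big)wv^T,
\end{equation*}
so $wv^T\in\mathcal M$. In particular $\pm e_ie_j^T\in\mathcal M$ for all $i,j$, and therefore $\mathcal M=\R^{d\times d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polynomials}]
Let $\cA$ be the set of polynomials $a$ with $ae_1\in\cV$. By Lemma~\ref{lem:pinning}, $\cA$ is a vector space, and a polynomial field is in $\cV$ exactly when its components are in $\cA$. By~\eqref{eqn:fourier}, all $x$-derivatives of a polynomial are polynomials, and so are bounded. For $S\subseteq\Z^d\setminus\{0\}$, let $\cO_S$ be the span of the monomials in $\{c_k,s_k:k\in S\}$ of odd total degree in the $s_k$.

\emph{Step 1: if $s_k\in\cA$ for all $k\in S$, then $\cO_S\subseteq\cA$.}
Let $a,b\in\cA$, fix $i$, and choose $j\neq i$. For $X=ae_i$ and $Y=be_j$,
\begin{equation*}
    e^{-hY}\circ e^{-hX}\circ e^{hY}\circ e^{hX}=\id+h^2\big(a\,\partial_ib\;e_j-b\,\partial_ja\;e_i\big)+O(h^3).
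\end{equation*}
This move has excursion $O(h)$ by~\eqref{eqn:composition}. By Lemma~\ref{lem:cone}(a), the field in parentheses is in $\cV$, and its $j$th component gives $a\,\partial_ib\in\cA$.

So the algebra $\mathcal E$ of polynomials $\varphi$ with $\varphi\cA\subseteq\cA$ contains the constants and every $\partial_ib$ with $b\in\cA$. Let $k,l\in S$. From $\partial_is_k=k_ic_k$, with $i$ such that $k_i\neq0$, we get $c_k\in\mathcal E$, and likewise $c_l\in\mathcal E$. Then $s_kc_l\in\cA$, and
\begin{equation*}
    \partial_i(s_kc_l)=k_ic_kc_l-l_is_ks_l,
\end{equation*}
with $i$ such that $l_i\neq0$, gives $s_ks_l\in\mathcal E$. Every odd monomial is one factor $s_k$ times factors of these two types, which proves Step~1.

\emph{Step 2: $s_{mk}\in\cA$ for all primitive $k$ and $m\geq1$.}
The case $m=1$ is Lemma~\ref{lem:cone}(c). Let $m\geq2$, put $N=m^2$ and $S=\{k,2k,\dots,(m-1)k\}$, and assume by induction and Step~1 that $\cO_S^d\subseteq\cV$. We cancel the low order terms of~\eqref{eqn:Uq} one at a time. We claim that for each $p=1,\dots,N$ there are moves $H_q$ and fields $Y_p,\dots,Y_N\in\cO_S^d$, the latter independent of $q$, such that as $q\to0$,
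\begin{equation}
\label{eqn:cancel}
    \rho(H_q)\to0,\qquad
    H_q=\id+\sum_{r=p}^Nq^rY_r+2q^Nmk\,s_{mk}+O(q^{N+1}).
\end{equation}
For $p=1$, take $H_q=\id+U_q$.

Suppose~\eqref{eqn:cancel} holds for some $p<N$. Each derivative changes the parity of the degree in the $s$ variables. Hence $D^lZ[Z_1,\dots,Z_l]\in\cO_S^d$ whenever $Z,Z_1,\dots,Z_l\in\cO_S^d$. Taylor's formula therefore gives, with all unnamed coefficients in $\cO_S^d$ and independent of $q$,
\begin{align*}
    e^{-q^pY_p}&=\id-q^pY_p+\sum_{r=p+1}^Nq^r(\cdots)+O(q^{N+1}),\\
    Z\circ H_q&=Z+\sum_{r=1}^{N-1}q^r(\cdots)+O(q^N)\qquad\text{for each }Z\in\cO_S^d.
\end{align*}
In the second line, the contribution of $s_{mk}$ lies in the remainder. Substituting the second expansion into the first shows that $e^{-q^pY_p}\circ H_q$ has the form~\eqref{eqn:cancel} with $p+1$ in place of $p$. Its excursion tends to zero by~\eqref{eqn:composition}, because $-Y_p\in\cV$. This proves the claim.

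For $p=N$, Lemma~\ref{lem:cone}(a) with $h=q^N$ gives $Y_N+2mk\,s_{mk}\in\cV$. Subtracting $Y_N\in\cV$ proves Step~2. Step~1 with $S=\Z^d\setminus\{0\}$ now proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
Subdivide $Q_0=[0,2\pi]^d$ repeatedly into closed dyadic cubes, and order the children $Q^1,\dots,Q^{2^d}$ of each cube $Q$. Put
\begin{equation*}
    \chi_n(Q)=\max\big\{0,\ 1-n\big(\min\nolimits_Qg-\min g\big)\big\}.
\end{equation*}
This is continuous in $g$. For fixed $g$ and $Q$ and all large $n$, it equals $1$ if $Q$ contains a minimizer and $0$ otherwise. Define weights by $\pi_n(Q_0)=1$ and
\begin{equation*}
    \pi_n(Q^i)=\pi_n(Q)\chi_n(Q^i)\prod_{l<i}\big(1-\chi_n(Q^l)\big)\qquad\text{for }i<2^d,
\end{equation*}
giving the last child the rest of $\pi_n(Q)$. Let $y_n(g)$ be the $\pi_n$-weighted average of the midpoints of the cubes of generation $n$. It is continuous in $g$.

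For fixed $g$, let $Q_{j+1}$ be the first child of $Q_j$ that contains a minimizer. For each $j$ and all large $n$ we have $\pi_n(Q_j)=1$, and so $y_n(g)\in Q_j$. Thus $y_n(g)$ converges to the point of $\bigcap_jQ_j$, which is a minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
Replacing $y$ by $-y$ if necessary, assume $\beta=1$. Off $2\pi\Z$, the function $z(y)=-\cot(y/2)$ satisfies $z(\phi(y))=z(y)+1$ and $z'=(1+z^2)/2$.

Suppose $\dist(u_n,2\pi\Z)$ does not tend to zero. Then there is $C$ such that $|z(u_N)|\leq C$ for infinitely many $N$. Take such an $N\geq C+1$ so large that
\begin{equation*}
    |u_{n+1}-\phi(u_n)|<\frac{1}{1+(2n+1)^2}\qquad\text{for }n\geq N.
\end{equation*}
We claim that $z(u_{n+1})$ is finite and $z(u_{n+1})-z(u_n)\in[\frac12,\frac32]$ for every $n\geq N$. If this holds for the indices before $n$, then $|z(\phi(u_n))|\leq C+1+\frac32(n-N)\leq2n$. To change $z$ by $\frac12$ from such a value, $y$ must change by at least $1/(1+(2n+1)^2)$. So the claim holds for $n$ as well. It implies $z(u_n)\to\infty$, a contradiction.

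Hence $\dist(u_n,2\pi\Z)\to0$. Since $\phi$ fixes $2\pi\Z$, it follows that $u_{n+1}-u_n\to0$, and so $u_n$ converges to a point of $2\pi\Z$.
\end{proof}

\section{Proofs of AGS-GD}
\label{app:gd}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Assume (b). Smoothing commutes with translations and with reflection, so the displacement $W_T-\id$ of any word satisfies both identities in~\eqref{eqn:equivariant}. Letting $\epsilon\to0$, so does $e^{\tau X}-\id$. Dividing by $\tau$ and letting $\tau\to0$ gives (a).

Assume (a), and fix $M$. The functions $c_k(\cdot,0)$ and $s_k(\cdot,0)$, $k\neq0$, separate the points of $\cK$. By the Stone--Weierstrass theorem, each component of $X(\cdot,0)$ is a uniform limit on $\cK$ of polynomials $a(\cdot,0)$. By the second identity in~\eqref{eqn:equivariant}, we may replace $a(f,0)$ by $\frac12(a(f,0)-a(\check f,0))$. Reflection preserves $c_k(f,0)$ and negates $s_k(f,0)$, so this makes $a$ odd. Both $X$ and the polynomials satisfy the first identity in~\eqref{eqn:equivariant}, so the approximation is uniform on $\cK\times\R^d$. Lemmas~\ref{lem:polynomials} and~\ref{lem:cone}(b) give $X\in\cV$.

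Let $X$ be $\Lambda$-Lipschitz in $x$. Choose $m$ so that $h=\tau/m$ satisfies $h\leq\epsilon$ and $h\|X\|_\infty<\epsilon/2$. Since $X\in\cV$, there is a word with
\begin{equation*}
    \|W_N-e^{hX}\|_\infty\leq\frac{\epsilon e^{-\Lambda\tau}}{2m}
    \qquad\text{and}\qquad
    \max_{j\leq N}\|W_j-\id\|_\infty\leq\frac\epsilon2.
\end{equation*}
Repeat it $m$ times, and set $T=mN$ and $\tau_t=h\lfloor t/N\rfloor$. By~\eqref{eqn:telescoping}, the error is at most $\epsilon/2$ when $N$ divides $t$. Within one copy of the word the iterate moves by at most $\epsilon/2$ from where the copy began. This proves (b).
\end{proof}

We next construct the flows used in Theorems~\ref{thm:global} and~\ref{thm:sgd}. Let $\cK_n$ consist of the periodic functions of mean zero with
\begin{equation*}
    |f(x)-f(y)|\leq n\min\{1,\|x-y\|\}^{1/n}\ \text{ for all }x,y,\qquad
    |\hat f(k)|\geq\tfrac1ne^{-\|k\|^n}\ \text{ for primitive }k.
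\end{equation*}
These sets increase with $n$, and each $f\in\cG_d$ of mean zero belongs to all but finitely many. We discard the finitely many $n$ for which $\cK_n$ is empty. The remaining $\cK_n$ are admissible by the Arzel\`a--Ascoli theorem.

For $f\in\bigcup_n\cK_n$, let $b(f)\in\R^d/2\pi\Z^d$ be the unique point such that $\hat f(e_i)e^{\ii b_i(f)}>0$ for all $i$, and put $g_f=f(b(f)+\cdot)$. Both depend continuously on $f$, and
\begin{equation}
\label{eqn:base}
    b(f(a+\cdot))=b(f)-a,\qquad b(\check f)=-b(f),\qquad g_{f(a+\cdot)}=g_f,\qquad g_{\check f}=\check g_f.
\end{equation}
Enumerate $\Z^d$ as $k^{(1)},k^{(2)},\dots$, and let $\beta_n(f)$ be the point of $[-1,1]$ nearest to
\begin{equation}
\label{eqn:sign}
    \sum_{j=1}^nn^{n-j}\,\mathrm{Im}\,\hat g_f(k^{(j)}).
\end{equation}
With $y_n$ from Lemma~\ref{lem:selection}, define
\begin{equation*}
    v_n(f)=\max\{\beta_n(f),0\}\,y_n(g_f)-\max\{-\beta_n(f),0\}\,y_n(\check g_f),\qquad \xi_n(f)=b(f)+v_n(f).
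\end{equation*}
By~\eqref{eqn:base}, the continuous functions $\beta_n$ and $v_n$ are unchanged by translation of $f$ and change sign under reflection. Consequently
\begin{equation*}
    X_n(f,x)=\beta_n(f)\sum_{i=1}^d\big(1-\cos(x_i-\xi_{n,i}(f))\big)e_i,\qquad
    Y_n(f,x)=v_{n+1}(f)-v_n(f)
\end{equation*}
are equivariant fields on $\cK_n$.

Suppose that a sequence $(x_t)$ is divided, after finitely many terms, into consecutive finite stages, and that stage $n$ starts from the point $a_n$ and ends at $a_{n+1}$. Let $\gamma_n$ be the curve that starts at $a_n$, follows $X_n(f,\cdot)$ for unit time, and then follows $Y_n(f,\cdot)$ for unit time. We say that stage $n$ has \emph{error at most $\epsilon$} if all its iterates are within $\epsilon$ of $\gamma_n$, and $a_{n+1}$ is within $\epsilon$ of the endpoint of $\gamma_n$.

\begin{lem}
\label{lem:stages}
Let $f\in\cG_d$ have mean zero. If stage $n$ has error $O(2^{-n})$, then $x_t$ converges to a global minimizer of $f$.
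\end{lem}

\begin{proof}
Fix a representative of $b(f)$ in $\R^d$. Since $f$ has no center, $g_f$ is not even, so there is a first $j$ with $\mathrm{Im}\,\hat g_f(k^{(j)})\neq0$. The coefficients are bounded, so~\eqref{eqn:sign} equals $n^{n-j}(\mathrm{Im}\,\hat g_f(k^{(j)})+O(1/n))$. Hence $\beta_n(f)$ is eventually a constant $\beta\in\{-1,1\}$. From then on
\begin{equation*}
    \xi_n=b(f)+\beta\,y_n\big(f(b(f)+\beta\,\cdot)\big),
\end{equation*}
which converges to a global minimizer $\xi$ of $f$ by Lemma~\ref{lem:selection}.

Put $u_n=a_n-\xi_n$, and let the map $\phi$ of Lemma~\ref{lem:circle} act on each coordinate. For large $n$, the endpoint of $\gamma_n$ is $\xi_{n+1}+\phi(u_n)$. Thus $\|u_{n+1}-\phi(u_n)\|=O(2^{-n})$, and Lemma~\ref{lem:circle} gives $u_n\to u\in2\pi\Z^d$. Each coordinate is monotone along the flow of $X_n$, so the length of $\gamma_n$ is at most $\sqrt d\,\|\phi(u_n)-u_n\|+\|\xi_{n+1}-\xi_n\|$, which tends to zero. Therefore $x_t\to\xi+u$, a global minimizer.
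\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Apply Theorem~\ref{thm:simulation} on $\cK_n$ to $X_n$ and to $Y_n$, with $\tau=1$, $\epsilon=2^{-n}$ and $M=n$. Call the concatenation of the two resulting words block $n$. Each block is finite and $\kappa_t\to\infty$. We can therefore place the blocks in order, leaving finite gaps between them, so that $\cond(\Sigma_t)\leq\kappa_t$ throughout every block.

Before the first block use $\Sigma_t=I_d$. Fill the gap after block $n$ with copies of $m_nI_d$, where $m_n\geq n$ is so large that the total displacement over the gap is at most $2^{-n}$ for all $f\in\cK_n$. This is possible by~\eqref{eqn:fourier}. The schedule now has both stated properties and depends only on $d$ and $(\kappa_t)$.

Let stage $n$ be block $n$ together with the gap after it. The flow of $Y_n$ is a translation, so for $f\in\cK_n$ and $\lambda=1$ this stage has error at most $3\cdot2^{-n}$, wherever it starts. For general $f\in\cG_d$ and $\lambda>0$, the iterates are those of $\lambda(f-\hat f(0))\in\cG_d$ with learning rate $1$. This function has the same minimizers as $f$ and lies in $\cK_n$ for all large $n$. Lemma~\ref{lem:stages} completes the proof.
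\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traps} (a)]
All constants in this proof depend only on $d$ and $\kappa$. Let
\begin{equation*}
    S=\{k\in\Z^d:0<\|k\|\leq\kappa\},\qquad
    f_0(x)=-\sum_{k\in S}\cos(k\cdot x),\qquad
    \lambda_0^{-1}=\sum_{k\in S}\|k\|^2,\qquad r=\frac1\kappa.
\end{equation*}
Put $p=(\pi,\dots,\pi)$. Take a smooth, even, periodic $\psi$ with $0\leq\psi\leq1$ and $\psi(p)=1$, supported modulo periods in $p+[-1,1]^d$. Its integral $\mu$ over a period cell can be made arbitrarily small. A superscript $>$ denotes the part of a Fourier series with $\|k\|>\kappa$. Define
\begin{equation*}
    f=f_0+h,\qquad h=-(2|S|+2)\psi^{>}+\mu\sideset{}{'}\sum_{\|k\|>\kappa}e^{-\|k\|}\sin(k\cdot x),
\end{equation*}
where the primed sum contains one vector from each pair $\pm k$.

We have $\hat f(k)=-1$ on $S$ and $|\mathrm{Im}\,\hat f(k)|=\frac\mu2e^{-\|k\|}$ for $\|k\|>\kappa$, so~\eqref{eqn:spectrum} holds. A center $c$ would make every $\hat f(k)e^{\ii k\cdot c}$ real. Taking $k=e_i$ would force $c\in\pi\Z^d$, and then every $\hat f(k)$ would be real, which is false. So $f\in\cG_d$. Also $f=f_0-(2|S|+2)\psi+O(\mu)$ uniformly. For small $\mu$, therefore, $f\geq f(p)+1$ on $[-1,1]^d$. It remains to keep the iterates in this cube.

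Write $w_k=e^{-\|\Sigma k\|^2/4}$. In the case $\cond(\Sigma)\leq\kappa$, put $\omega_i=\omega=e^{-\|\Sigma\|^2/4}$ for all $i$. In the diagonal case, put $\omega_i=w_{e_i}$. We claim that in both cases
\begin{equation}
\label{eqn:invisible}
    |\partial_ih_\Sigma(x)|\leq C\mu\,\omega_i\qquad\text{for }x\in[-1,1]^d.
\end{equation}
The sine series satisfies this bound, because $w_k\leq\omega_i$ whenever $\|k\|>\kappa$ and $k_i\neq0$. For the other term, let $N_\Sigma$ be the density of $\Sigma u$ and let
\begin{equation*}
    \Theta_\Sigma(z)=\sum_{m\in\Z^d}N_\Sigma(z+2\pi m)=(2\pi)^{-d}\sum_kw_ke^{\ii k\cdot z}.
\end{equation*}
Then $(\psi^>)_\Sigma$ is the periodic convolution of $\psi$ with $\Theta_\Sigma^>$. In view of the support of $\psi$, it suffices to prove that $|\partial_i\Theta^>_\Sigma|\leq C\omega_i$ on $J=[1,2\pi-1]^d$.

Suppose $\cond(\Sigma)\leq\kappa$, and let $\sigma$ be the least eigenvalue of $\Sigma$. If $\sigma\geq1$, then
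\begin{equation*}
    |\partial_i\Theta_\Sigma^>|\leq\sum_{\|k\|>\kappa}\|k\|e^{-\sigma^2\|k\|^2/4}\leq Ce^{-\sigma^2\kappa^2/4}\leq C\omega.
\end{equation*}
If $\sigma\leq1$, then $\omega\geq e^{-\kappa^2/4}$, and for $\|z\|\geq1$,
\begin{equation}
\label{eqn:tail}
    N_\Sigma(z)+\|\nabla N_\Sigma(z)\|
    \leq2\sigma^{-d-2}(1+\|z\|)e^{-\|z\|^2/(\kappa\sigma)^2}
    \leq C(1+\|z\|)e^{-\|z\|^2/(2\kappa^2)}.
\end{equation}
Summing over periods bounds $\partial_i\Theta_\Sigma$ on $J$, and removing finitely many modes preserves such a bound.

Suppose instead that $\Sigma$ is diagonal. Then $\Theta_\Sigma$ is a product of one-dimensional kernels $\Theta_\sigma$. On $[1,2\pi-1]$ these satisfy $\Theta_\sigma\leq C$ and $|\Theta_\sigma'|\leq Ce^{-\sigma^2/4}$, by the Fourier series for $\sigma\geq1$ and by~\eqref{eqn:tail} for $\sigma\leq1$. So $|\partial_i\Theta_\Sigma|\leq C\omega_i$ on $J$. The removed modes contribute at most $\sum_{k\in S}|k_i|w_k\leq C\omega_i$. This proves~\eqref{eqn:invisible}. We now fix $\mu$ so small that also $C\mu\sqrt d\leq r$.

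Let $\cond(\Sigma)\leq\kappa$ and $\|x\|\leq r$. With $\sinc y=(\sin y)/y$, we have $\nabla(f_0)_\Sigma(x)=Ax$, where
\begin{equation*}
    A=\sum_{k\in S}w_k\sinc(k\cdot x)\,kk^T.
\end{equation*}
Here $|k\cdot x|\leq1$, so $\frac12\leq\sinc(k\cdot x)\leq1$. Using the terms $k=\pm e_i$ for the lower bound, we get $\omega I_d\preceq A\preceq\lambda_0^{-1}I_d$. For $\lambda\leq\lambda_0$,
\begin{equation*}
    \|x-\lambda\nabla f_\Sigma(x)\|\leq(1-\lambda\omega)r+\lambda\omega r=r.
\end{equation*}
So the ball of radius $r$ is invariant.

Let $\Sigma$ be diagonal and $x\in[-r,r]^d$. Both $S$ and $w_k$ are invariant under sign changes of the entries of $k$, so $(f_0)_\Sigma=-\sum_{k\in S}w_k\prod_j\cos(k_jx_j)$. Thus $\partial_i(f_0)_\Sigma(x)=a_ix_i$, where
\begin{equation*}
    a_i=\sum_{k\in S}w_kk_i^2\sinc(k_ix_i)\prod_{j\neq i}\cos(k_jx_j)\in[\omega_i,\lambda_0^{-1}].
\end{equation*}
The same estimate, applied to each coordinate, shows that $[-r,r]^d$ is invariant.
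\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traps} (b)]
Take a smooth $\chi$ supported in the unit ball about $3e_1$, with $\chi(3e_1)=1$, and let $h(x)=-6\chi(x)\cos(N(x_1-3))$. Then $f\geq-\frac14$ on the unit ball and $f(3e_1)\leq-\frac54$. It suffices to show that the closed unit ball is invariant when $N$ is large.

Let $\|x\|\leq1$. Conditioning on the direction of $u$ expresses $\nabla h_\Sigma(x)=\E[\nabla h(x+\Sigma u)]$ as an average of integrals
\begin{equation*}
    \int_0^\infty\nabla h(x+rv)\,a^{-1}\nu(r/a)\,dr,\qquad\|v\|=1,\quad a>0,
\end{equation*}
where $\nu(r)$ is a constant multiple of $r^{d-1}e^{-r^2}$. On the support of the integrand, $1\leq r\leq5$ and $v_1\geq\frac15$. For $r\geq1$, the $j$th derivative of $a^{-1}\nu(r/a)$ is bounded by $\sup_{y>0}y^{j+1}|\nu^{(j)}(y)|$, uniformly in $a$. The integrand thus has amplitude $O(N)$ in $C^2$ and oscillates in $r$ with frequency $Nv_1\geq N/5$. Two integrations by parts show that the integral is $O(1/N)$, uniformly in $x$, $v$ and $a$.

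Choose $N$ so that $\|\nabla h_\Sigma(x)\|\leq\frac12$ for all $\Sigma$ and all $\|x\|\leq1$. Smoothing does not change the gradient of $\frac12\|x\|^2$, so
\begin{equation*}
    \|x-\lambda\nabla f_\Sigma(x)\|\leq(1-\lambda)+\lambda\big(\tfrac12+\tfrac14\big)\leq1.\qedhere
\end{equation*}
\end{proof}

\section{Proofs of AGS-SGD}
\label{app:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
We first prove a continuous-time form of Theorem~\ref{thm:simulation}. We then discretize it by the usual ODE method of stochastic approximation~\cite{benaim}.

\emph{Step 1.} Let a word now be a piecewise constant function $\Sigma(\tau)\succeq I_d$, with finitely many pieces, on a bounded interval. It acts through $\dot y=-\nabla f_{\Sigma(\tau)}(y)$. Define $\rho$ and $\cV$ as before, with all points of the trajectory in place of the iterates. Properties~\eqref{eqn:lsc}--\eqref{eqn:telescoping} and Lemma~\ref{lem:cone}(a),(b) hold with the same proofs. The form of a single step was used only in Lemma~\ref{lem:cone}(c) and in Step~2 of Lemma~\ref{lem:polynomials}, and we replace these two arguments.

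By definition, $-\nabla f_\Sigma\in\cV$ for all $\Sigma\succeq I_d$. Taking uniform limits, the field $U_q$ of~\eqref{eqn:Uq} is in $\cV$ for small $q$, and so is $ks_k=\lim_{q\to0}U_q/(2q)$. Lemma~\ref{lem:pinning} follows as before, so $\cV$ is a vector space. By induction on $m$,
\begin{equation*}
    2mk\,s_{mk}=\lim_{q\to0}q^{-m^2}\Big(U_q-2\sum_{j=1}^{m-1}q^{j^2}jk\,s_{jk}\Big)\in\cV.
\end{equation*}
Step~1 of Lemma~\ref{lem:polynomials} and the proof of Theorem~\ref{thm:simulation} now apply unchanged.

Applying the result to $X_n$ and $Y_n$ on $\cK_n$, we obtain a word $\Sigma^{(n)}(\tau)$, $0\leq\tau\leq\ell_n$, with the following property. For every $f\in\cK_n$ and every initial point, the trajectory $y$ stays within $2\cdot2^{-n}$ of the curve $\gamma_n$ from that point, and $y(\ell_n)$ is within $2\cdot2^{-n}$ of the endpoint of $\gamma_n$.

\emph{Step 2.} Stage $n$ will consist of the iterations $T_n<t\leq T_{n+1}$, for times chosen below. Put $\tau_t=\eta_{T_n+1}+\dots+\eta_t$. Since $\sum_t\eta_t=\infty$, there is a last $T_n'\geq T_n$ with $\tau_{T_n'}\leq\ell_n$, and we will take $T_{n+1}>T_n'$. For $T_n<t\leq T_n'$, let $\Sigma_t=\Sigma^{(n)}(\tau_t)$. For $T_n'<t\leq T_{n+1}$, let $\Sigma_t\succeq I_d$ be a multiple of $I_d$ so large that $\eta_t\|\nabla f_{\Sigma_t}\|\leq2^{-n-t}$ on $\cK_n\times\R^d$. Before the first stage let $\Sigma_t=I_d$.

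Let $f\in\cG_d$. We may assume that it has mean zero and that $n$ is so large that $f\in\cK_n$. Define
\begin{equation*}
    r_n^2=\sum_{t>T_n}\eta_t^2,\qquad
    \Delta_n=\sup_{T>T_n}\Big\|\sum_{t=T_n+1}^T\eta_t\big(g_t-\nabla f_{\Sigma_t}(x_{t-1})\big)\Big\|.
\end{equation*}
Uniformly on $\cK_n$, the finitely many fields $\nabla f_{\Sigma^{(n)}(\tau)}$ are bounded by some $B_n$ and are $\Lambda_n$-Lipschitz. Let $J_n$ be the number of jumps of $\Sigma^{(n)}$, and let $y$ be the trajectory of Step~1 started at $x_{T_n}$. Since $\eta_t\leq r_n$ for $t>T_n$, we have, for $T_n\leq T\leq T_n'$,
\begin{equation*}
    \Big\|y(\tau_T)-y(0)+\sum_{t=T_n+1}^T\eta_t\nabla f_{\Sigma_t}(y(\tau_{t-1}))\Big\|
    \leq(\Lambda_nB_n\ell_n+4B_nJ_n)\,r_n.
\end{equation*}
The second term accounts for the time steps that contain a jump. Comparing with~\eqref{eqn:sgd} and using the discrete Gronwall inequality,
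\begin{equation*}
    \|x_T-y(\tau_T)\|\leq e^{\Lambda_n\ell_n}\big((\Lambda_nB_n\ell_n+4B_nJ_n)\,r_n+\Delta_n\big).
\end{equation*}
Furthermore, $\|y(\ell_n)-y(\tau_{T_n'})\|\leq B_nr_n$, and $\|x_T-x_{T_n'}\|\leq2^{-n}+2\Delta_n$ for $T_n'\leq T\leq T_{n+1}$. So stage $n$ has error at most
\begin{equation*}
    3\cdot2^{-n}+C_n(r_n+\Delta_n),
\end{equation*}
where $C_n$ depends only on $\cK_n$ and $\Sigma^{(n)}$, and in particular not on $T_n$.

As $\sum_t\eta_t^2<\infty$, we can choose the $T_n$ successively so that $T_n>T_{n-1}'$ and $C_nr_n\leq4^{-n}$. This fixes the schedule in terms of $d$ and $(\eta_t)$ alone. With $V=\sup_t\E[\|g_t\|^2]$, Doob's maximal inequality gives
\begin{equation*}
    \mathbb P\big(C_n\Delta_n>2^{-n}\big)\leq4^nC_n^2Vr_n^2\leq V4^{-n}.
\end{equation*}
By the Borel--Cantelli lemma, almost surely stage $n$ has error at most $5\cdot2^{-n}$ for all large $n$. Lemma~\ref{lem:stages} completes the proof.
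\end{proof}

\end{document}
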